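\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\x}{{\bf x}}
\newcommand{\X}{{\bf X}}
\newcommand{\y}{{\bf y}}
\newcommand{\bt}{{\bf t}}
\newcommand{\all}{{\rm all}}
\newcommand{\add}{{\rm add}}
\newcommand{\lin}{{\rm lin}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator*{\av}{av}
\begin{document}

\noindent EXACT UNIFORM ERROR CONSTANTS IN NEARLY ADDITIVE REGRESSION

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Consider a $k$ times differentiable regression function on $[0,1]^d$, with $d$ fixed, a bounded response, and an unknown design density bounded away from zero and infinity. Suppose that the function lies within uniform distance $\epsilon_n$ of the additive functions. Marginal integration can multiply this model error by $2d$. We determine how far that factor can be lowered. If $(\log n/n)^{k/(2k+j)}\ll\epsilon_n\ll n^{-k/(2k+j+1)}$ for some $1\le j<d$, the minimax uniform risk is asymptotically $(2d/j)\epsilon_n$. For estimators that are themselves additive functions, the exact factor is $2d$ if $j=1$, $4d/3$ if $j=2$, and $3d/j$ if $j\ge3$. For additive estimators that are linear in the responses, it stays at $2d$. We also show that an oracle inequality with any factor below $2d$ forfeits the univariate rate, and we find the smallest width of asymptotic 100\% confidence bands in the same ranges of $\epsilon_n$.

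\section{Introduction}
Let $(\X,Y)$ take values in $[0,1]^d\times\mathbb R$, with $d\ge2$, and let $m(\x)=E(Y|\X=\x)$. Put
\begin{equation}\label{rates}
r_{n,j}=\Big(\frac{\log n}{n}\Big)^{k/(2k+j)},\qquad s_{n,j}=n^{-k/(2k+j)},\qquad 1\le j\le d.
\end{equation}
When $m$ has $k$ bounded derivatives, its optimal uniform rate of estimation is $r_{n,d}$ (Stone (1982)). The dependence on $d$ disappears if $m$ belongs to the space $\mathcal A$ of bounded Borel functions of the form
\begin{equation}\label{additive}
a(\x)=a_0+\sum_{l=1}^d a_l(x_l);
\end{equation}
see Stone (1985) and Horowitz, Klemel\"a and Mammen (2006) for quadratic loss. One way to fit (\ref{additive}) is marginal integration, due to Newey (1994), Tj{\o}stheim and Auestad (1994) and Linton and Nielsen (1995). Debbarh (2007) gave the exact limit of its normalized uniform error and deduced asymptotic 100\% confidence bands, in the manner of Deheuvels and Mason (2004). His Theorem 2 and his band for $m$ require $m$ to be exactly additive.

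When this fails, the natural measure of the failure is
\[
\Delta(m)=\inf_{a\in\mathcal A}\|m-a\|,
\]
where $\|\cdot\|$ is the supremum norm. Marginal integration then estimates $\sum_l\int m\,d\x_{-l}-(d-1)\int m\,d\x$, which is within $2d\,\Delta(m)$ of $m$. So the dimension leaves the rate but comes back as a factor on the model error. Can another estimator avoid this?

In this paper we answer the question with exact constants. No estimator with the univariate rate has a factor below $2d$. More generally, for $j<d$ the best factor compatible with the $j$-dimensional rate is $2d/j$. If the fitted function must be additive, the best factor is $2d$, $4d/3$ or $3d/j$, according as $j=1$, $j=2$ or $j\ge3$. These last constants take most of the work. Their upper bounds come from duality and a reversible random walk, and their lower bounds from regular graphs of large girth.

Several earlier works are close to ours. Studer, Seifert and Gasser (2005) interpolate between additive and unrestricted fits, under quadratic loss. For linear models in finite dimension, Du, Kakade, Wang and Yang (2020) showed that a uniform model error can be amplified by hiding a peak where it is unlikely to be observed, and our lower bounds use this idea. Lattimore, Szepesv\'ari and Weisz (2020) determine that amplification within a factor two when the statistician chooses noiseless queries. For random designs, Maran and Szepesv\'ari (2026) relate the amplification suffered by least squares to a Lebesgue constant, and reduce it by enlarging the feature space. Jameson and Pinkus (1983) proved that, for two variables, the least norm of a linear projection onto the additive functions is 3. Our bound for linear estimators is a statistical version of this classical fact. Optimal factors 2 and 3, for unrestricted estimators and for those confined to the model, appear in density estimation in Bousquet, Kane and Moran (2019). We know of no earlier determination, for the additive model, of the optimal factor or of its dependence on the rate.

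\section{Main results}
We observe independent copies $(\X_i,Y_i)$, $1\le i\le n$, of $(\X,Y)$. Set $I=[0,1]^d$. Fix integers $k\ge1$ and $k'\ge kd$, and constants $0<b\le1\le B$ and $L>0$. Our assumptions are uniform versions of those of Debbarh (2007).

\medskip
\noindent $(F.1)$ \ $\X$ has a density $f$ on $I$, with $b\le f\le B$.\\
$(F.2)$ \ $m\in C^k(I)$, and its partial derivatives of orders $1$ to $k$ are bounded by $L$.\\
$(F.3)$ \ $f\in C^{k'}(I)$, and its partial derivatives of orders $1$ to $k'$ are bounded by $L$.\\
$(M.1)$ \ $|Y|\le1$.
\medskip

Let $\mathcal P$ be the set of laws satisfying $(F.1)$, $(F.2)$ and $(M.1)$, and let $\mathcal P'$ consist of those that also satisfy $(F.3)$. We compare three classes of estimators. The class $\mathcal E^{\all}$ contains all of them, and $\mathcal E^{\add}$ contains those with values in $\mathcal A$. The class $\mathcal E^{\lin}$ contains those of the form $\sum_iw_i(\x)Y_i$, where the functions $w_i\in\mathcal A$ depend only on $\X_1,\dots,\X_n$. It includes marginal integration, linear backfitting and additive regression splines, provided their tuning does not depend on the responses.

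For $1\le j<d$, define constants by the table
\[
\begin{array}{c|ccc}
 & j=1 & j=2 & j\ge3\\ \hline
\kappa_j^{\all} & 2d & d & 2d/j\\
\kappa_j^{\add} & 2d & 4d/3 & 3d/j\\
\kappa_j^{\lin} & 2d & 2d & 2d
\end{array}
\]
and put $\kappa_d^{\all}=0$ and $\kappa_d^{\add}=1$. The first row is attained by
\begin{equation}\label{estimator}
\widehat m_j^{\all}(\x)=\frac dj\av_{|S|=j}z_S(\x)-\Big(\frac dj-1\Big)z_\emptyset .
\end{equation}
Here $\av$ is the average over the subsets $S$ of $\{1,\dots,d\}$ of the indicated size. The statistic $z_S$, constructed in Lemma \ref{marg}, localizes the coordinates in $S$ and integrates out the others. For $j=1$, formula (\ref{estimator}) is marginal integration. The second row is attained by an additive function computed from the same $z_S$ (Lemma \ref{centre}).

\begin{theorem}\label{th1}
Let $1\le j<d$, and let $(\epsilon_n)$ satisfy
\[
(H.j)\qquad\epsilon_n/r_{n,j}\to\infty\quad\mbox{and}\quad\epsilon_n/s_{n,j+1}\to0 .
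\]
Then, for each $\bullet\in\{\all,\add,\lin\}$, as $n\to\infty$,
\[
\frac1{\epsilon_n}\ \inf_{\widehat m\in\mathcal E^\bullet}\ \sup_{P\in\mathcal P:\ \Delta(m)\le\epsilon_n}E\|\widehat m-m\|\longrightarrow\kappa_j^\bullet .
\]
The same holds with $\mathcal P'$ in place of $\mathcal P$.
\end{theorem}

The next theorem places no bound on $\Delta(m)$. It gives the smallest remainder in an oracle inequality with a prescribed factor $\kappa\ge0$, namely
\[
R_n^\bullet(\kappa)=\inf_{\widehat m\in\mathcal E^\bullet}\ \sup_{P\in\mathcal P'}\big\{E\|\widehat m-m\|-\kappa\,\Delta(m)\big\}.
\]
From now on, $c$ and $C$ are positive constants that depend neither on $n$ nor on $P$, and $n$ is large enough.

\begin{theorem}\label{th2}
{\rm(i)} Let $\kappa\ge0$, and let $j$ be the least index with $\kappa_j^{\all}\le\kappa$. Then
\[
c\,r_{n,j}\le R_n^{\all}(\kappa)\le C\,r_{n,j}.
\]
{\rm(ii)} Let $\kappa\ge1$, and let $j$ be the least index with $\kappa_j^{\add}\le\kappa$. Then
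\[
c\,s_{n,j}\le R_n^{\add}(\kappa)\le C\,r_{n,j}.
\]
{\rm(iii)} If $\kappa<2d$, then $R_n^{\lin}(\kappa)\ge c$.

These statements remain true with $\mathcal P$ in place of $\mathcal P'$, provided that $\kappa$ is none of the corresponding values $\kappa_1^\bullet,\dots,\kappa_{d-1}^\bullet$.
\end{theorem}

For $\kappa>0$, the index in (i) is $j=\min\{d,\lceil2d/\kappa\rceil\}$. A factor that does not grow with $d$ therefore costs the nonparametric rate of a fixed fraction of all the variables. The index $j$ need not be chosen in advance.

\begin{theorem}\label{th3}
For $\bullet\in\{\all,\add\}$ there is an estimator $\widehat m\in\mathcal E^\bullet$ such that, for all $P\in\mathcal P'$,
\[
E\|\widehat m-m\|\le\min_{1\le j\le d}\big\{\kappa_j^\bullet\,\Delta(m)+Cr_{n,j}\big\}.
\]
\end{theorem}

\begin{remark}\rm
All our lower bounds use the uniform design and $Y\in\{-1,1\}$, so knowing $f$ does not help. Two logarithmic gaps remain. Theorem \ref{th1} does not cover $\epsilon_n$ between $s_{n,j}$ and $r_{n,j}$, and the two bounds in Theorem \ref{th2}(ii) differ by a power of $\log n$. For $j\le2$, part (i) closes the second gap.
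\end{remark}

\section{Application}
\subsection{Confidence bands}
Say that a band $[\underline m_n,\overline m_n]$ has asymptotic level $1-\alpha$ at tolerance $\epsilon_n$ if
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P:\ \Delta(m)\le\epsilon_n}\mathbb P\big\{\underline m_n(\x)\le m(\x)\le\overline m_n(\x),\ \forall\x\in I\big\}\ge1-\alpha .
\]
Let $P_m$ be the law under which $\X$ is uniform on $I$ and $Y=\pm1$ with conditional probabilities $(1\pm m(\X))/2$.

\begin{corollary}\label{cor}
Let $1\le j<d$ and assume $(H.j)$. For every $\eta>0$, there is an estimator of the form $(\ref{estimator})$ for which
\[
\Big[\widehat m_j^{\all}-(1+\eta)\frac{2d}j\epsilon_n,\ \ \widehat m_j^{\all}+(1+\eta)\frac{2d}j\epsilon_n\Big]
\]
has asymptotic level $100\%$ at tolerance $\epsilon_n$. Conversely, every band of asymptotic level $1-\alpha$ at tolerance $\epsilon_n$ satisfies, at every $\x\in I$,
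\[
\liminf_{n\to\infty}P_0^n\Big\{\frac{\overline m_n(\x)-\underline m_n(\x)}2\ge\frac{2d}j\epsilon_n\Big\}\ge1-2\alpha .
\]
\end{corollary}

The converse allows the width to depend on the data and on $\x$, and it is stated at $m=0$, which is exactly additive. For $j=1$ it shows that the band around marginal integration, widened to $2d\epsilon_n$, is the narrowest 100\% band to first order. For $j\ge2$, the estimator (\ref{estimator}) divides this width by $j$, and no further gain is possible.

\section{Proofs}
Let $G=\{0,1/n,\dots,1\}$. We define our estimators on $G^d$ and extend them to $I$ by rounding each coordinate down. This preserves additivity and linearity, and adds at most $dL/n$ to the error. Whenever we select a point of a closed convex set, we take the one of least Euclidean norm.

An \emph{array} $a=(a_0,a_1,\dots,a_d)$ consists of a number $a_0$ and functions $a_l:G\to\mathbb R$, which need not be centred. We write $a(\x)$ for the sum (\ref{additive}), and $a[S](\x)=a_0+\sum_{l\in S}a_l(x_l)$. Fix $1\le j<d$. Suppose that for each $S$ with $|S|\in\{0,j\}$ we have a function $z_S$ on $G^d$ that depends only on $\x_S=(x_l)_{l\in S}$. We then set
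\[
N(a)=\max_{|S|\in\{0,j\}}\ \max_{\x\in G^d}|a[S](\x)-z_S(\x)|.
\]

\subsection{Upper bound part}
\begin{lemma}\label{marg}
Let $1\le j<d$ and $\eta>0$. There are statistics $z_S$ as above, linear in the responses and bounded by $Cn$, with the following property. For each $P\in\mathcal P$ there is an array $a$ such that, with probability at least $1-n^{-2}$,
\begin{equation}\label{good}
\max\Big\{N(a),\ \max_{G^d}|a-m|\Big\}\le(1+\eta)\Delta(m)+Cr_{n,j}.
\end{equation}
If $\mathcal P$ is replaced by $\mathcal P'$, one can take $\eta=0$.

There is also an estimator $\widehat m_d^{\all}$, bounded by $C$, such that $\|\widehat m_d^{\all}-m\|\le Cr_{n,d}$ with probability at least $1-n^{-2}$, for each $P\in\mathcal P$.
\end{lemma}

\noindent{\it Proof.} Write $r=r_{n,j}$ and $\Delta=\Delta(m)$, and note that $\Delta\le1$.

\medskip\noindent{\bf Part 1. A Lipschitz best approximation.}
We use the levelling step of Diliberto and Straus (1951). Given $a\in\mathcal A$, replace $a_l(x_l)$ by the midpoint of the supremum and the infimum, over the other coordinates, of $m(\x)-a_0-\sum_{i\ne l}a_i(x_i)$. This does not increase $\|m-a\|$, and the new $a_l$ is $L$-Lipschitz. Do this for $l=1,\dots,d$ and then centre the components. By the Arzel\`a--Ascoli theorem, there is $a^*\in\mathcal A$ with $\|m-a^*\|=\Delta$, whose components are $L$-Lipschitz and have integral zero. In particular $|a_0^*|\le2$ and $|a_l^*|\le L$.

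\medskip\noindent{\bf Part 2. A kernel with $L_1$ norm close to one.}
Let $p_0,p_1,\dots$ be the orthonormal polynomials on $[0,1]$. For $0<\delta<1$ and $s,t\in[0,1]$, put $J_s=[(1-\delta)s,(1-\delta)s+\delta]$ and
\[
K(s,t)=\frac1\delta\ind_{J_s}(t)+\sum_{i<k}\Big\{p_i(s)-\frac1\delta\int_{J_s}p_i\Big\}p_i(t).
\]
Then $\int K(s,t)p(t)dt=p(s)$ for every polynomial $p$ of degree less than $k$. Since $s\in J_s$, we also have $\int|K(s,t)|dt\le1+C\delta$. Fix $\delta$ so that $(1+C\delta)^d\le1+\eta$.

Divide $[0,1]$ into cells of length $h=1/\lceil r^{-1/k}\rceil$. Then $h^k\le r$ and $nh^jr^2\ge c\log n$. Set $K_h(s,t)=h^{-1}K((s-s_0)/h,(t-s_0)/h)$ if $s$ and $t$ lie in the same cell, with left end $s_0$, and $K_h(s,t)=0$ otherwise. Define
\[
W_{S,\x}(\y)=\prod_{l\in S}K_h(x_l,y_l),\qquad T_Sg(\x)=\int_IW_{S,\x}(\y)g(\y)d\y,\qquad T=T_{\{1,\dots,d\}}.
\]
We have $\int|W_{S,\x}|\le1+\eta$ and $|W_{S,\x}|\le Ch^{-|S|}$. Taylor's formula gives
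\begin{equation}\label{taylor}
\Big\|T_Sm-\int m\,d\x_{-S}\Big\|\le Cr,\qquad\|Tm-m\|\le Cr .
\end{equation}

Fix $S$ with $|S|\le j$ and $\x\in G^d$. Write $W=W_{S,\x}$ and $w_i^*=W(\X_i)/(nf(\X_i))$. The variable $W(\X)/f(\X)$ and its second moment are both bounded by $Ch^{-j}$. By Fact 1 of the Appendix, there is $C_1$ such that, for each fixed function $g$ with $|g|\le1$,
\begin{equation}\label{bern}
\Big|\sum_iw_i^*g(\X_i,Y_i)-\int_IW(\y)\,E\{g(\X,Y)|\X=\y\}\,d\y\Big|\le C_1r
\end{equation}
with probability at least $1-n^{-d-4}$. We enlarge $C_1$ so that also $|w_i^*|\le C_1/(nh^j)$. We shall use (\ref{bern}) for $O(n^{d+1})$ triples $(S,\x,g)$, so that all these inequalities hold together with probability $1-O(n^{-3})$.

\medskip\noindent{\bf Part 3. Designs without smoothness.}
We replace the unknown $w^*$ by calibration weights, an idea that goes back to Deville and S\"arndal (1992). Call $w\in\mathbb R^n$ admissible for $(S,\x_S)$ if
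\begin{equation}\label{adm1}
\max_i|w_i|\le\frac{C_1}{nh^j},\qquad\sum_i|w_i|\le1+\eta+C_1r,
\end{equation}
\begin{equation}\label{adm2}
\Big|\sum_iw_i\ind_{\{X_{i,l}\le t\}}-\int_IW(\y)\ind_{\{y_l\le t\}}d\y\Big|\le C_1r\qquad(1\le l\le d,\ t\in G).
\end{equation}
These conditions involve neither $f$ nor the responses. Select an admissible $w$, or $w=0$ if there is none, and put $z_S(\x)=\sum_iw_iY_i$. Apply (\ref{bern}) to the sign of $W$ and to the indicators in (\ref{adm2}). It shows that, with probability $1-O(n^{-3})$, the vector $w^*$ is admissible for every $(S,\x_S)$. We work on this event.

Each $a_l^*$ is within $L/n$ of a combination of the indicators $\ind_{[0,t]}$, $t\in G$, whose coefficients have absolute sum at most $2L$. The constant function is the case $t=1$. Hence (\ref{adm1}) and (\ref{adm2}) give $|\sum_iw_ia^*(\X_i)-T_Sa^*(\x)|\le Cr$. Next, (\ref{adm1}) gives $|\sum_iw_i(m-a^*)(\X_i)|\le(1+\eta)\Delta+C_1r$ and $\sum_iw_i^2\le Cr^2/\log n$. By Fact 2, applied conditionally on the design, $|\sum_iw_i(Y_i-m(\X_i))|\le Cr$ for all $(S,\x_S)$, outside an event of probability $O(n^{-3})$. Altogether,
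\[
|z_S(\x)-T_Sa^*(\x)|\le(1+\eta)\Delta+Cr .
\]
Take the array $a_0=a_0^*$, $a_l(s)=\int K_h(s,t)a_l^*(t)dt$. Since the $a_l^*$ are centred, $a[S]=T_Sa^*$ on $G^d$ for every $S$. This bounds $N(a)$. Moreover,
\[
\max_{G^d}|a-m|\le\|T(a^*-m)\|+\|Tm-m\|\le(1+\eta)\Delta+Cr,
\]
which proves (\ref{good}).

\medskip\noindent{\bf Part 4. Designs satisfying $(F.3)$.}
Here any fixed $\delta$ will do. Let $W'_{\x}$ be the $d$-dimensional kernel of Part 2, with $k'$ in place of $k$ and cells of length of order $(\log n/n)^{1/(2k'+d)}$. Define $\widehat f(\x)=n^{-1}\sum_iW'_{\x}(\X_i)$ on $G^d$, extend it by rounding, and truncate it to $[b,B]$. By Taylor's formula and Fact 1, with probability $1-O(n^{-3})$,
\[
\|\widehat f-f\|\le C(\log n/n)^{k'/(2k'+d)}\le Cr_{n,1}\le Cr .
\]
Put $w_i=W(\X_i)/(n\widehat f(\X_i))$ and $z_S(\x)=\sum_iw_iY_i$. Applying (\ref{bern}) to the sign of $W$, we get $\sum_i|w_i-w_i^*|\le b^{-1}\|\widehat f-f\|\sum_i|w_i^*|\le Cr$. Applying it to $g=Y$ and using (\ref{taylor}), we get $|z_S-\int m\,d\x_{-S}|\le Cr$ on $G^d$. As $a^*[S]=\int a^*d\x_{-S}$, the array $a^*$ satisfies (\ref{good}) with $\eta=0$.

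\medskip\noindent{\bf Part 5. The full-dimensional estimator.}
Use Part 2 with $j=d$ and $S=\{1,\dots,d\}$. Now call $w$ admissible if it satisfies (\ref{adm1}), if $w_i=0$ whenever $\X_i$ lies outside the product of cells containing $\x$, and if
\[
\Big|\sum_iw_i\big((\X_i-\x)/h\big)^\nu-\ind_{\{\nu=0\}}\Big|\le C_1r
\]
for all multi-indices $\nu$ with $|\nu|<k$. By (\ref{bern}), $w^*$ is admissible for every $\x\in G^d$ with probability $1-O(n^{-3})$. Select $w$ as before and put $\widehat m_d^{\all}(\x)=\sum_iw_iY_i$. Taylor's formula gives $|\sum_iw_im(\X_i)-m(\x)|\le Cr$, and Fact 2 bounds the noise as in Part 3. $\square$

\medskip
The next lemma is deterministic.

\begin{lemma}\label{centre}
Let $1\le j<d$, and let the functions $z_S$ be arbitrary.

{\rm(a)} Every array $a$ satisfies $\max_{G^d}|\widehat m_j^{\all}-a|\le(\kappa_j^{\all}-1)N(a)$.

{\rm(b)} There is an additive function $\widehat m_j^{\add}$ on $G^d$, depending only on the $z_S$, such that every array $a$ satisfies $\max_{G^d}|\widehat m_j^{\add}-a|\le(\kappa_j^{\add}-1)N(a)$.
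\end{lemma}

\noindent{\it Proof.} Each index belongs to a fraction $j/d$ of the sets of size $j$. Hence
\[
a(\x)=\frac dj\av_{|S|=j}a[S](\x)-\Big(\frac dj-1\Big)a_0 .
\]
Subtracting this from (\ref{estimator}) proves (a).

\medskip\noindent{\bf Part 1. Duality.}
Put $\Lambda=\kappa_j^{\add}-1$. A \emph{state} is a pair $u=(\sigma,\x)\in\{-1,1\}\times G^d$. Let
\[
U(u)=\sup_a\{\sigma a(\x)-\Lambda N(a)\}.
\]
This is finite by (a), because $\kappa_j^{\add}\ge\kappa_j^{\all}$. We need an additive $g$ with $\sigma g(\x)\ge U(\sigma,\x)$ for all states. By Fact 3, it suffices to prove $EU(u)\le0$ whenever the random state $u$ has a law $\pi$ such that
\begin{equation}\label{bal}
E\,\sigma g(\x)=0\quad\mbox{for every additive }g.
\end{equation}
Fix such a law, attach an arbitrary array $a^u$ to each state $u$, and put
\[
\overline N=EN(a^u),\qquad\gamma=E\,\sigma a_0^u,\qquad\omega_0=\frac1d\sum_{l=1}^dE\,\sigma a_l^u(x_l).
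\]
We must show that $\gamma+d\omega_0\le\Lambda\overline N$. Since $E\sigma=0$, we have $|\gamma|=|E\,\sigma(a_0^u-z_\emptyset)|\le\overline N$. Also
\[
\gamma+d\omega_0=\frac dj(\gamma+j\omega_0)-\Big(\frac dj-1\Big)\gamma .
\]
Write $\kappa_j^{\add}=(1+\lambda_j)d/j$. It then remains to prove
\begin{equation}\label{goal}
\gamma+j\omega_0\le\lambda_j\overline N,\qquad\mbox{where }\lambda_1=1,\quad\lambda_2=5/3,\quad\lambda_j=2\ \ (j\ge3).
\end{equation}

\noindent{\bf Part 2. The cases $j=1$ and $j\ge3$.}
We have
\[
\gamma+j\omega_0=\av_{|S|=j}E\,\sigma a^u[S](\x)\le\overline N+\av_{|S|=j}E\,\sigma z_S(\x).
\]
If $j=1$, the last term vanishes by (\ref{bal}). In general, (\ref{bal}) gives $E\,\sigma z_S(\x)=E\,\sigma(z_S-a[S])(\x)\le N(a)$ for every fixed array $a$. The last term is thus at most $\min_uN(a^u)\le\overline N$.

\medskip\noindent{\bf Part 3. The case $j=2$.}
Here $d\ge3$. Define a Markov kernel $Q_l$ on the support of $\pi$ as follows. From $u$, draw a state $v$ from $\pi$ conditioned to have the opposite sign and the same $l$-th coordinate. By (\ref{bal}), the events $\{\sigma=1,x_l=s\}$ and $\{\sigma=-1,x_l=s\}$ have the same probability, say $\pi_l(s)$. So $Q_l$ is well defined. It is reversible, because $\pi(u)Q_l(u,v)=\pi(u)\pi(v)/\pi_l(s)$ for every allowed move with common coordinate $s$.

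Let $(l_1,l_2,l_3)$ be a uniformly chosen ordered triple of distinct indices. Draw $u_0$ from $\pi$ independently, and then $u_i$ from $Q_{l_i}(u_{i-1},\cdot)$ for $i=1,2,3$. Let $\sigma_p$ be the sign of $u_p$, and let $t_i$ be the common $l_i$-th coordinate of $u_{i-1}$ and $u_i$. Any segment of this walk, read with its indices in either direction, has the same law as the initial segment of that length. Hence each $u_p$ has law $\pi$, and there are numbers $\omega_1,\omega_2$ such that $E\,\sigma_pa_{l_i}^{u_p}(t_i)$ is given by
\[
\begin{array}{c|ccc}
 & i=1 & i=2 & i=3\\ \hline
p=0 & \omega_0 & \omega_1 & \omega_2\\
p=1 & \omega_0 & \omega_0 & \omega_1\\
p=3 & \omega_2 & \omega_1 & \omega_0
\end{array}
\]
For $S=\{l_i,l_{i'}\}$ with $i\ne i'$, the triangle inequality through $z_S$ gives
\[
\sigma_p\big(a^{u_p}[S]-a^{u_q}[S]\big)(t_i,t_{i'})\le N(a^{u_p})+N(a^{u_q}).
\]
Take expectations for $(p,q;i,i')=(0,1;1,2)$, $(1,3;1,2)$ and $(0,3;1,3)$. Since the signs alternate along the walk, we obtain
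\[
2\gamma+3\omega_0+\omega_1\le2\overline N,\qquad2\omega_0-\omega_1-\omega_2\le2\overline N,\qquad\gamma+\omega_0+\omega_2\le\overline N .
\]
Their sum is $3\gamma+6\omega_0\le5\overline N$, which is (\ref{goal}). $\square$

\medskip\noindent{\bf Conclusion.}
Let $\widehat m_d^{\add}$ be a best uniform additive approximation of $\widehat m_d^{\all}$ on $G^d$. Its error is at most $\Delta(m)+2\|\widehat m_d^{\all}-m\|+dL/n$. For $j<d$, apply Lemma \ref{centre} to the array of Lemma \ref{marg}. We find that, for $\bullet\in\{\all,\add\}$ and $1\le j\le d$, with probability at least $1-n^{-2}$,
\begin{equation}\label{upper}
\|\widehat m_j^\bullet-m\|\le(1+\eta)\,\kappa_j^\bullet\,\Delta(m)+Cr_{n,j}.
\end{equation}
One can take $\eta=0$ if $j=d$, or if we work on $\mathcal P'$. All these estimators are bounded by $Cn$; for $\widehat m_j^{\add}$ with $j<d$, take $a=0$ in Lemma \ref{centre}(b). Hence (\ref{upper}) also holds in expectation. Note finally that $\widehat m_1^{\all}\in\mathcal E^{\lin}$.

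\subsection{Lower bound part}
We build regression functions from finite tables. Let $\Omega_1,\dots,\Omega_d$ be finite sets, each containing a symbol $*$. A \emph{table} is a real function $F$ on $\prod_l\Omega_l$. We write $|\bt|$ for the number of coordinates of $\bt\in\prod_l\Omega_l$ that differ from $*$.

Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ and support in $(-1/2,1/2)$. For each $l$, choose centres $\xi_l(s)\in[0,1]$, $s\in\Omega_l\setminus\{*\}$, at mutual distances at least $h$. Put $\varphi_{l,s}(x)=\varphi((x-\xi_l(s))/h)$ and $\varphi_{l,*}=1-\sum_{s\ne*}\varphi_{l,s}$, and define
\[
m_F(\x)=\epsilon\sum_{\bt}F(\bt)\prod_{l=1}^d\varphi_{l,t_l}(x_l).
\]
When $|\bt|=d$, write $\xi(\bt)=(\xi_1(t_1),\dots,\xi_d(t_d))$. Total variation distance is denoted by $\TV$.

\begin{lemma}\label{embed}
Fix finitely many tables. There is $C_0$ such that the following hold for these tables, with $h=C_0\epsilon^{1/k}$, for all small $\epsilon>0$ and all choices of centres.

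{\rm(a)} $\|m_F\|\le\epsilon\|F\|\le1/2$ and $P_{m_F}\in\mathcal P'$. If $|\bt|=d$, then $m_F(\xi(\bt))=\epsilon F(\bt)$.

{\rm(b)} $\Delta(m_F)\le\epsilon\|F-A\|$ for every additive table $A$.

{\rm(c)} Let $0\le j<d$, and suppose that $F=F'$ on $\{|\bt|\le j\}$. Then $m_F(\x)=m_{F'}(\x)$ unless at least $j+1$ coordinates of $\x$ are within $h/2$ of a centre, and
\[
\TV(P_{m_F}^n,P_{m_{F'}}^n)^2\le C(\epsilon/s_{n,j+1})^{(2k+j+1)/k}.
\]
\end{lemma}

\noindent{\it Proof.} For each $l$, the functions $\varphi_{l,s}$ are nonnegative and sum to one. So the linear map $F\mapsto m_F$ has norm at most $\epsilon$, interpolates $\epsilon F$ at the points $\xi(\bt)$, and sends additive tables to additive functions. The derivatives of $m_F$ of orders $1$ to $k$ are at most $C\epsilon h^{-k}=CC_0^{-k}$, which is at most $L$ for large $C_0$. This proves (a) and (b).

If at most $j$ coordinates of $\x$ are within $h/2$ of a centre, only terms with $|\bt|\le j$ contribute to $m_F(\x)$. The remaining points form a set of measure at most $Ch^{j+1}$. By Fact 4, $\TV^2\le Cn\epsilon^2h^{j+1}$, which is (c). $\square$

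\medskip
For unrestricted estimators, one table suffices. Take $\Omega_l=\{*,1\}$ and, for $1\le j<d$,
\begin{equation}\label{H}
H_j(\bt)=\frac{2|\bt|}j\,\ind_{\{|\bt|>j\}}.
\end{equation}
It differs by at most 1 from the additive table $-1+2|\bt|/j$. Therefore
\begin{equation}\label{Hprop}
\Delta(m_{H_j})\le\epsilon,\qquad\|m_{H_j}\|=m_{H_j}(\xi(1,\dots,1))=\frac{2d}j\,\epsilon .
\end{equation}

For additive estimators, we need many tables that agree on $\{|\bt|\le j\}$ and that no single additive function can fit.

\begin{lemma}\label{graph}
Let $1\le j<d$, and let $M\ge3$ be an integer. There are finite sets $\Omega_1,\dots,\Omega_d$ and $V$, and for each $u\in V$ a table $F^u$, a sign $\sigma_u$ and a point $\bt^u$ with $|\bt^u|=d$, such that

{\rm(a)} all the $F^u$ coincide on $\{|\bt|\le j\}$;

{\rm(b)} each $F^u$ is within $1+1/M$ of an additive table;

{\rm(c)} $\av_{u\in V}\sigma_u\{F^u(\bt^u)-g(\bt^u)\}=\kappa_j^{\add}$ for every additive $g$.
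\end{lemma}

\noindent{\it Proof.} {\bf Part 1. The additive tables.}
By Fact 5, there is a finite connected $d$-regular bipartite graph with no cycle of length at most $2M$, whose edges are coloured $1,\dots,d$ so that each vertex meets one edge of each colour. Let $V$ be its vertex set, and let $\sigma_u=\pm1$ indicate the side of $u$. Let $\Omega_l$ consist of $*$ and the edges of colour $l$, and let $\bt^u$ list the $d$ edges at $u$. Each edge has one end of each sign, so
\begin{equation}\label{annih}
\sum_{u\in V}\sigma_ug(\bt^u)=0\quad\mbox{for every additive }g .
\end{equation}
Put $\theta_i=\max(1-i/M,0)$ and define
\[
(\beta_0,\beta_1,\beta_2,\dots)=
\begin{cases}
(\frac12,\ 0,\ 0,\ \dots), & j=1,\\[2pt]
(\frac56,\ -\frac12,\ \frac16,\ 0,\ 0,\ \dots), & j=2,\\[2pt]
(1,\ -\frac12\theta_1,\ \frac14\theta_2,\ -\frac12\theta_3,\ \frac14\theta_4,\ \dots), & j\ge3.
\end{cases}
\]
In each case $\beta_i\ge-1/2$ for all $i$, $\beta_i=0$ for $i\ge M$, and $d(1+2\beta_0)/j=\kappa_j^{\add}$. For an edge $e$, let $\beta^u(e)=\beta_i$, where $i$ is the graph distance from $u$ to the nearer end of $e$. Define the additive tables
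\[
A^u(\bt)=\sigma_u\Big\{-1+\frac1j\sum_{l:\ t_l\ne*}\big(1+2\beta^u(t_l)\big)\Big\}.
\]
We claim that
\begin{equation}\label{diam}
|A^u(\bt)-A^v(\bt)|\le2+2/M\qquad(u,v\in V,\ |\bt|\le j).
\end{equation}

\noindent{\bf Part 2. Proof of (\ref{diam}).}
Let $u$ and $v$ be at distance $D\ge1$. Put $\psi=\beta^u+\beta^v$ if $D$ is odd, and $\psi=\beta^u-\beta^v$ if $D$ is even. Then
\[
\sigma_u(A^u-A^v)(\bt)=
\begin{cases}
-2+\frac2j\sum_{l:\,t_l\ne*}\big(1+\psi(t_l)\big), & D\mbox{ odd},\\[3pt]
\frac2j\sum_{l:\,t_l\ne*}\psi(t_l), & D\mbox{ even}.
\end{cases}
\]
For odd $D$ this is at least $-2$, because $\psi\ge-1$. For even $D$, the lower bound follows from the upper bound by exchanging $u$ and $v$. It thus suffices to prove
\begin{equation}\label{edges}
\sum_{e\in J}\psi(e)\le j+1/M\quad\mbox{for every set $J$ of at most $j$ edges.}
\end{equation}

The function $\beta^v$ equals $\beta_{D-1}$ on one edge at $u$, and $\beta_D$ on the other edges at $u$. For $D\le M$ this holds because the shortest path from $u$ to $v$ is unique. For $D>M$ it holds because $\beta_{D-1}=\beta_D=0$. The same is true with $u$ and $v$ exchanged.

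Put $\beta^+=\max_{i\ge1}\beta_i$. If $D$ is odd, an edge that meets neither $u$ nor $v$ has $\psi\le2\beta^+$. If $D$ is even, an edge that does not meet $u$ has $\psi\le\beta^++1/2$. For each of our three sequences, $2\beta^+\le\beta_0+\beta_D$ when $D$ is odd, and $\beta^++1/2\le\beta_0-\beta_D$ when $D$ is even. We arrive at the following bounds.
\[
\begin{array}{l|l|l}
 & \mbox{exceptional edges} & \mbox{all other edges}\\ \hline
D=1 & \mbox{one, with }\psi=2\beta_0 & \psi\le\beta_0+\beta_1\\
D\ge3\mbox{ odd} & \mbox{two, with }\psi=\beta_0+\beta_{D-1} & \psi\le\beta_0+\beta_D\\
D\mbox{ even} & \mbox{one, with }\psi=\beta_0-\beta_{D-1} & \psi\le\beta_0-\beta_D
\end{array}
\]
All these bounds are nonnegative, so it is enough to add the $j$ largest.

For $j=1$, every bound is at most 1. For $j=2$, the two largest are $5/3$ and $1/3$ when $D=1$, and $4/3$ and $2/3$ when $D=2$. When $D\ge3$, all are at most 1.

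For $j\ge3$, the three largest bounds add up to
\[
\begin{array}{ll}
2+2(1-\theta_1/2)=3+1/M & \mbox{if }D=1,\\[2pt]
2(1+\theta_{D-1}/4)+(1-\theta_D/2)=3+(\theta_{D-1}-\theta_D)/2 & \mbox{if $D\ge3$ is odd},\\[2pt]
(1+\theta_{D-1}/2)+2(1-\theta_D/4)=3+(\theta_{D-1}-\theta_D)/2 & \mbox{if $D$ is even}.
\end{array}
\]
Each sum is at most $3+1/M$, and every further bound is at most 1. This proves (\ref{edges}), and hence (\ref{diam}).

\medskip\noindent{\bf Part 3. The tables $F^u$.}
Set
\[
F^u(\bt)=
\begin{cases}
\frac12\{\max_vA^v(\bt)+\min_vA^v(\bt)\}, & |\bt|\le j,\\[2pt]
A^u(\bt)+\sigma_u, & |\bt|>j.
\end{cases}
\]
Property (a) is immediate, and (\ref{diam}) gives $\|F^u-A^u\|\le1+1/M$. Since $|\bt^u|=d>j$, we have $\sigma_uF^u(\bt^u)=d(1+2\beta_0)/j=\kappa_j^{\add}$. Together with (\ref{annih}), this gives (c). $\square$

\medskip
Write $m^u=m_{F^u}$, so that $\Delta(m^u)\le(1+1/M)\epsilon$. By Lemma \ref{graph}(c), every $g\in\mathcal A$ satisfies $\av_u\|g-m^u\|\ge\kappa_j^{\add}\epsilon$. Apply this to $g=\widehat m$ and integrate against the minimum of the measures $P_{m^u}^n$. For any fixed $v$, this minimum has mass at least $1-\sum_u\TV(P_{m^u}^n,P_{m^v}^n)$. By Lemma \ref{embed}(c), there is a constant $C_M$ such that every $\widehat m\in\mathcal E^{\add}$ satisfies
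\begin{equation}\label{lowadd}
\max_{u\in V}E_{m^u}\|\widehat m-m^u\|\ge\kappa_j^{\add}\,\epsilon\,\Big\{1-C_M(\epsilon/s_{n,j+1})^{(2k+j+1)/(2k)}\Big\}.
\end{equation}

For linear estimators we average over a group, as is customary in the theory of minimal projections.

\begin{lemma}\label{linear}
Let $\kappa'<2d$. There is $\epsilon_0>0$ with the following property. For all $0<\epsilon\le\epsilon_0$, all $n$ and all $\widehat m\in\mathcal E^{\lin}$, some law in $\mathcal P'$ has $\Delta(m)\le\epsilon$ and $E\|\widehat m-m\|\ge\kappa'\epsilon$.
\end{lemma}

\noindent{\it Proof.} On the group $\mathbb Z_M^d$, let $\chi(\bt)=-1$ if exactly one coordinate of $\bt$ is zero, and $\chi(\bt)=1$ otherwise. Let $\bar\chi$ be its mean, and $\bar\chi_l(t_l)$ its mean over the coordinates other than the $l$-th. Put
\[
F(\bt)=\chi(\bt)-\sum_l\bar\chi_l(t_l)+(d-1)\bar\chi .
\]
Then $F$ is within 1 of an additive function, and its mean over any $d-1$ coordinates vanishes. As $M\to\infty$, we have $\bar\chi\to1$ and $\bar\chi_l(0)\to-1$, so $F(0)\to2d$. Fix $M$ with $F(0)\ge\kappa'$. For $v\in\mathbb Z_M^d$, let $F^v(\bt)=F(\bt-v)$. We regard functions on $\mathbb Z_M^d$ as tables on $(\mathbb Z_M\cup\{*\})^d$ by reading $*$ as 0. Then $\Delta(m_{F^v})\le\epsilon$.

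Condition on the design, whose law does not depend on $v$. Under $m_{F^v}$, the conditional mean of $\widehat m(\xi(\bt))$ has the form $\sum_l\Gamma_l(F^v,t_l)$, where each $\Gamma_l$ is linear in its first argument. For fixed $v_l$, the average of $F^v$ over the other coordinates of $v$ is zero. Hence $\av_v\Gamma_l(F^v,v_l)=0$. The conditional bias at $\xi(v)$ therefore averages to $-\epsilon F(0)$, and so $\av_vE_{m_{F^v}}\|\widehat m-m_{F^v}\|\ge\kappa'\epsilon$. $\square$

\subsection{Proof of Theorem \ref{th1}}
The upper bounds follow from (\ref{upper}), since $r_{n,j}=o(\epsilon_n)$ and $\eta>0$ is arbitrary. For $\mathcal E^{\lin}$, use $\widehat m_1^{\all}$ and $r_{n,1}\le r_{n,j}$.

For the lower bound over $\mathcal E^{\all}$, take $m=m_{H_j}$ with $\epsilon=\epsilon_n$. By Lemma \ref{embed}(c) and $(H.j)$, $\TV(P_m^n,P_{-m}^n)\to0$. Then (\ref{Hprop}) gives
\[
E_m\|\widehat m-m\|+E_{-m}\|\widehat m+m\|\ge2\|m\|\{1-\TV(P_m^n,P_{-m}^n)\}=(2+o(1))\,\kappa_j^{\all}\epsilon_n .
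\]
For $\mathcal E^{\add}$, use (\ref{lowadd}) with $\epsilon=\epsilon_n/(1+1/M)$, let $n\to\infty$, and then let $M\to\infty$. For $\mathcal E^{\lin}$, use Lemma \ref{linear} with $\epsilon=\epsilon_n$. All the laws used lie in $\mathcal P'$. $\square$

\subsection{Proof of Theorem \ref{th2}}
On $\mathcal P'$, the upper bounds are (\ref{upper}) with $\eta=0$. On $\mathcal P$, either $j=d$ and again $\eta=0$, or $\kappa>\kappa_j^\bullet$ and we choose $\eta>0$ with $(1+\eta)\kappa_j^\bullet\le\kappa$. It remains to prove the lower bounds on $\mathcal P'$.

\medskip\noindent(i) If $j\ge2$, let $H$ be the table $H_{j-1}$ of (\ref{H}), and note that $\kappa<2d/(j-1)$. If $j=1$, let $H$ be the additive table $\ind_{\{t_1\ne*\}}$. In both cases $H$ vanishes on $\{|\bt|<j\}$.

Take $\epsilon=c_0r_{n,j}$. For $1\le p\le q:=\lfloor1/h\rfloor$, let $m_p$ be the function $m_H$ with all its centres at $(p-1/2)h$. The norm $\tau=\|m_p\|=\epsilon\|H\|$ does not depend on $p$, and
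\[
\tau-\kappa\Delta(m_p)\ge c\,\epsilon .
\]
For $j\ge2$ this follows from (\ref{Hprop}), and for $j=1$ from $\Delta(m_p)=0$.

If $m_p(\x)\ne0$, at least $j$ coordinates of $\x$ lie in $((p-1)h,ph)$. Hence $\int m_p^2\le C\epsilon^2h^j$, and $|\int m_pm_{p'}|\le C\epsilon^2h^{2j}$ for $p\ne p'$. The likelihood ratio of $\overline P=\av_pP_{m_p}^n$ to $P_0^n$ is $Z=\av_p\prod_i(1+Y_im_p(\X_i))$, and
\[
E_0Z^2=\av_{p,p'}\Big(1+\int m_pm_{p'}\Big)^n\le\frac1q\exp(Cn\epsilon^2h^j)+\exp(Cn\epsilon^2h^{2j}).
\]
Here $n\epsilon^2h^j=C_0^jc_0^{2+j/k}\log n$, while $q$ and $1/h$ exceed a fixed positive power of $n$. For small $c_0$ the right side tends to 1, so $\TV(\overline P,P_0^n)\to0$.

Suppose now that $E\|\widehat m-m\|\le\kappa\Delta(m)+\rho$ on $\mathcal P'$. Taking $m=0$ gives $E_0\|\widehat m\|\le\rho$. Also $\|\widehat m-m_p\|\ge\tau-\min(\|\widehat m\|,\tau)$. Averaging over $p$, we obtain
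\[
\kappa\max_p\Delta(m_p)+\rho\ge\tau-\rho-\tau\,\TV(\overline P,P_0^n).
\]
Thus $2\rho\ge(c-o(1))\epsilon$.

\medskip\noindent(ii) For $j=1$, the bound follows from (i). For $j\ge2$, we have $\kappa<\kappa_{j-1}^{\add}$. Fix $M$ with $(1+1/M)\kappa<\kappa_{j-1}^{\add}$. Apply (\ref{lowadd}) with $j-1$ in place of $j$ and $\epsilon=c_0s_{n,j}$. This gives
\[
R_n^{\add}(\kappa)\ge\Big\{\kappa_{j-1}^{\add}\big(1-C_Mc_0^{(2k+j)/(2k)}\big)-(1+1/M)\kappa\Big\}c_0s_{n,j},
\]
and the quantity in braces is positive for small $c_0$.

\medskip\noindent(iii) Apply Lemma \ref{linear} with $\kappa<\kappa'<2d$ and $\epsilon=\epsilon_0$. It gives $R_n^{\lin}(\kappa)\ge(\kappa'-\kappa)\epsilon_0$. $\square$

\subsection{Proof of Theorem \ref{th3}}
We use the selection rule of Lepski (1990), and drop the superscript $\bullet$. By (\ref{upper}), there is $C_2$ such that $\|\widehat m_j-m\|\le\kappa_j\Delta(m)+C_2r_{n,j}$ for all $j$, with probability at least $1-dn^{-2}$. We work on this event. Fix $C_3>2C_2$, and let $\hat\jmath$ be the least $j$ such that $\|\widehat m_j-\widehat m_i\|\le C_3r_{n,i}$ for all $i>j$. Put $\widehat m=\widehat m_{\hat\jmath}$.

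For $i\ge\hat\jmath$, the error of $\widehat m$ is at most $\kappa_i\Delta(m)+(C_2+C_3)r_{n,i}$. If $\hat\jmath>1$, then some $i\ge\hat\jmath$ satisfies
\[
C_3r_{n,i}<\|\widehat m_{\hat\jmath-1}-\widehat m_i\|\le4d\,\Delta(m)+2C_2r_{n,i}.
\]
Since $r_{n,\hat\jmath}\le r_{n,i}$, it follows that
\[
\|\widehat m-m\|\le\Big(\kappa_{\hat\jmath}+\frac{4dC_2}{C_3-2C_2}\Big)\Delta(m).
\]
The sequence $(\kappa_j)$ is strictly decreasing. So, for large $C_3$, the last bound is at most $\kappa_j\Delta(m)$ for every $j<\hat\jmath$. The complement of our event contributes $O(1/n)$ to the risk. $\square$

\subsection{Proof of Corollary \ref{cor}}
The first assertion follows from (\ref{upper}), applied with $\eta/2$. For the second, take $m=m_{H_j}$ with $\epsilon=\epsilon_n$ and $\xi(1,\dots,1)=\x$. By (\ref{Hprop}), the event $\{\overline m_n(\x)\ge2d\epsilon_n/j\}$ has probability at least $1-\alpha-o(1)$ under $P_m^n$. The same holds for $\{\underline m_n(\x)\le-2d\epsilon_n/j\}$ under $P_{-m}^n$. By Lemma \ref{embed}(c), $\TV(P_{\pm m}^n,P_0^n)\to0$. Hence both events occur with $P_0^n$-probability at least $1-2\alpha-o(1)$. $\square$

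\section{Appendix}
The proofs use the following standard results.

\medskip\noindent{\bf Fact 1.} ({\it Bernstein's inequality}.) If $Z_1,\dots,Z_n$ are i.i.d., with $|Z_1|\le U$ and $EZ_1^2\le v$, then for $t>0$,
\[
\mathbb P\Big\{\Big|\frac1n\sum_iZ_i-EZ_1\Big|>t\Big\}\le2\exp\Big(-\frac{nt^2}{2v+2Ut}\Big).
\]

\noindent{\bf Fact 2.} ({\it Hoeffding's inequality}.) If $Z_1,\dots,Z_n$ are independent with values in $[-1,1]$, and $w\ne0$ is fixed, then for $t>0$,
\[
\mathbb P\Big\{\Big|\sum_iw_i(Z_i-EZ_i)\Big|>t\Big\}\le2\exp\Big(-\frac{t^2}{2\sum_iw_i^2}\Big).
\]

\noindent{\bf Fact 3.} ({\it Farkas' lemma}.) Let $(\ell_u)$ be finitely many linear forms on a real vector space of finite dimension, and let $(U_u)$ be real numbers. The system $\ell_u(g)\ge U_u$ has a solution if and only if $\sum_u\pi_uU_u\le0$ for every probability vector $\pi$ with $\sum_u\pi_u\ell_u=0$.

\medskip\noindent{\bf Fact 4.} If $\|m\|\le1/2$ and $\|m'\|\le1/2$, then $\TV(P_m^n,P_{m'}^n)^2\le n\int(m-m')^2$. Indeed, the Kullback divergence for one observation is at most the chi-square divergence $\int(m-m')^2/(1-m'^2)$, and Pinsker's inequality applies (Tsybakov (2009), Section 2.4).

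\medskip\noindent{\bf Fact 5.} For each $d\ge2$, there are finite $d$-regular graphs of arbitrarily large girth (Erd\H os and Sachs (1963)). A connected component of the bipartite double cover of such a graph is $d$-regular and bipartite, and its girth is no smaller. The edges of a finite $d$-regular bipartite graph split into $d$ perfect matchings (K\"onig (1916)).

\end{document}
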